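# Spurious principal components from rank standardization in high-dimensional multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before the angular measure of a random vector is estimated, the margins are usually transformed to standard Fréchet by means of ranks. We ask whether this step changes the number of principal components selected by the AIC and the BIC when the dimension $d$ is proportional to the number $k$ of extremes. It does. In a class of scale mixtures, the ranks add the term $(\log k/k)K$ to the empirical angular covariance matrix, with an explicit positive semidefinite matrix $K$. This is exactly the scale at which the BIC separates signal from noise. Consequently the AIC overestimates the dimension, and we determine the limiting number of spurious components selected by the BIC, which can be any nonnegative integer. With known margins the BIC is consistent. With ranks, its consistency is restored by discarding a vanishing fraction of the extremes, namely the largest ones.

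## 1. Introduction

The extremal dependence of a regularly varying vector in $\mathbb R^d$ is described by its angular measure, the limit law of its direction given that its norm is large. Only the $k$ largest of $n$ observations are used to estimate this measure, and $k$ is often no larger than $d$. Principal component analysis (PCA) of the extreme directions has therefore become a common tool; see Cooley and Thibaud [8], Drees and Sabourin [9] and the survey [7].

Butsch and Fasen-Hartmann [5] estimate the number $p^*$ of significant components of the angular covariance matrix $\Sigma$ by information criteria adapted from Bai, Choi and Fujikoshi [1]. They give conditions for consistency when $d/k\to c\in(0,\infty)$. Their theory concerns the raw observations, whereas their precipitation data are first transformed to standard Fréchet margins. The marginal distributions are unknown in practice, and the usual substitute is the rank transform. Do the criteria survive this step?

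Let $\widehat\Sigma^F$ and $\widehat\Sigma^R$ be the empirical angular covariance matrices computed with the true margins and with ranks. Theorem 2.2 gives a precise form of
$$
k\widehat\Sigma^F\approx k\Sigma,\qquad k\widehat\Sigma^R\approx k\Sigma+(\log k)\,K .
$$
It has three consequences.

* The ranks create eigenvalues of order $\log k/k$, which the AIC selects.
* The BIC selects one spurious component for each suitably normalized eigenvalue of $K$ above $1/\max(1,c)$. There are exchangeable Hüsler–Reiss models in which it fails for every $c$.
* Removing the $\ell$ largest observations replaces $\log k$ by $\log(k/\ell)$. With $\ell=\lfloor k/\log k\rfloor$ the BIC is consistent again.

The mechanism is as follows. The coordinates of the $i$-th largest observation have ranks of order $i$, so they are standardized with relative errors of order $i^{-1/2}$. Under tail dependence the same few observations occupy the top ranks in all margins. The errors therefore do not average out over the coordinates, and they move the angle by about $i^{-1/2}$, mainly along a few fixed directions. The squared displacements add up to a multiple of $\sum_{i\le k}1/i$.

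The closest work on ranks concerns a coarser scale. Einmahl, de Haan and Piterbarg [11] and Einmahl and Segers [12] prove bivariate limit theorems at rate $k^{-1/2}$. Clémençon et al. [6] obtain concentration bounds of order $\log k/\sqrt k$ for fixed $d$; their argument already allows a larger angular error for more extreme points. Such results cannot resolve eigenvalues of order $\log k/k$. In random matrix theory, Bai and Zhou [2] and, for scale mixtures, Bouchaud et al. [3] find the limiting spectral distribution of Spearman's matrix, which is the same as with known margins. For non-extreme data, the thresholds of BIC-type criteria are studied in [1] and by Drton, McCormack and Windisch [10]. We are not aware of an earlier result in which the estimation of the margins produces separated eigenvalues.

**Structure of the paper.** Section 2 introduces the model, describes the empirical eigenvalues and computes the constants in examples. Section 3 treats the information criteria and Section 4 concludes. All proofs are in the Appendix.

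**Notation.** We write $|x|$ for the Euclidean norm and $\vartheta(x)=x/|x|$, with $\vartheta(0)=0$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue. For a random vector, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Further, $\mathbf 1=(1,\dots,1)^\top$, $\mathbf e=\mathbf 1/\sqrt d$, and $\Phi$ is the standard normal distribution function. Constants $C$ do not depend on $n$, and "w.h.p." means with probability tending to one. The index $n$ is mostly suppressed.

## 2. Asymptotic behavior of the empirical eigenvalues after standardization

### 2.1. The model

**Model R.** For each $n$, let $X_1,\dots,X_n$ be i.i.d. copies of $X=ZU\in\mathbb R^d$.

* **(R1)** $Z$ is standard Fréchet and $\mathbb P(U_j=0)=0$. The positive parts $A_j=U_j^+$ satisfy $\mathbb EA_j=1$.
* **(R2)** There is a vector $B$ with independent nonnegative components of mean one such that $(U,B)$ is independent of $Z$ and, for some $\beta\in[0,1/4)$ and every $q\ge1$,
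$$\max_j\big(\|A_j\|_q+\|B_j\|_q\big)=O(1),\qquad \|A-B\|_q=O(d^\beta).$$
Moreover, $s^2:=d^{-1}\sum_j\mathbb EB_j^2$ satisfies $\liminf s^2>1$.
* **(R3)** $k\to\infty$, $k=o(n^{2/3})$ and $d/k\to c\in(0,\infty)$. The number $\ell$ of discarded extremes is either $0$, or satisfies $\ell\to\infty$ and $\ell=o(k)$.

Let $F_j$ be the distribution function of the $j$-th coordinate and $R_{ij}=\#\{l:X_{lj}\ge X_{ij}\}$. The two standardizations are
$$
X^F_{ij}=\frac{-1}{\log F_j(X_{ij})},\qquad X^R_{ij}=\frac{-1}{\log\big(1-R_{ij}/(n+1)\big)} .
$$
For $\bullet\in\{F,R\}$, order the vectors $X_i^\bullet$ by decreasing norm, breaking ties arbitrarily. Let $S^\bullet$ be the set of indices in positions $\ell+1,\dots,k$. Put $k'=k-\ell$, $\Theta_i^\bullet=\vartheta(X_i^\bullet)$ and
$$
\widehat\Sigma^\bullet=\frac1{k'}\sum_{i\in S^\bullet}(\Theta_i^\bullet-\bar\Theta^\bullet)(\Theta_i^\bullet-\bar\Theta^\bullet)^\top ,
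$$
where $\bar\Theta^\bullet$ is the mean over $S^\bullet$. Its eigenvalues are $\widehat\lambda^\bullet_1\ge\widehat\lambda_2^\bullet\ge\cdots$. For $\ell=0$ this is the estimator of [5], applied to standardized data.

The difference $X^F-ZA$ is bounded by Lemma A.1 below. By Breiman's lemma, $X^F$ therefore has the angular measure $\mathbb E[|A|\,\delta_{\vartheta(A)}]/\mathbb E|A|$. Its covariance matrix is the target $\Sigma$.

**Remark 2.1.**

(a) Both estimators are invariant under strictly increasing transformations of the coordinates. In particular, $\mathbb EA_j=1$ is only a normalization.

(b) The vector $A-B$ carries the signal. The restriction $\beta<1/4$ corresponds to the assumption in [5] that the spikes are $o(d^{1/2})$. The condition $k=o(n^{2/3})$ is the usual bias condition $\sqrt k\,(k/n)\to0$.

### 2.2. The empirical eigenvalues

Let $B'$ be an independent copy of $B$. For $r>0$ define
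$$
\psi_j(r)=\mathbb E\big[B_j^2\,1\{rB_j\le B_j'\}\big]-\frac1{s^2d}\sum_{h=1}^d\mathbb E\big[B_h^3\,1\{rB_h\le B_h'\}\big],
$$
and put
$$
\Psi=\frac{(\psi_1,\dots,\psi_d)^\top}{s\sqrt d},\qquad K=\int_0^\infty\Psi(r)\Psi(r)^\top dr,\qquad L=\log\frac k{\ell+1}.
$$
Since $b^21\{rb\le b'\}\le\min(b^2,b'^2/r^2)$, we have $|\Psi(r)|\le C\min(1,r^{-2})$ and $\operatorname{tr}K\le C$.

**Theorem 2.2.** *In Model R there are random positive semidefinite matrices $H$, with range contained in that of $K$ and $\|H-LK\|_F=O_{\mathbb P}(\sqrt L)$, such that:*

(a) $\displaystyle\sup_{|v|=1}\Big|\sqrt{k'\,v^\top\widehat\Sigma^Fv}-\sqrt{k'\,v^\top\Sigma v}\Big|=O_{\mathbb P}(1)$;

(b) $\displaystyle\sup_{|v|=1}\Big|\sqrt{k'\,v^\top\widehat\Sigma^Rv}-\sqrt{v^\top(k'\Sigma+H)v}\Big|=O_{\mathbb P}(1)$;

(c) $\operatorname{tr}\widehat\Sigma^\bullet=1-s^{-2}+o_{\mathbb P}(1)$ *and* $k\lambda_1(\Sigma)=O(d^{2\beta})$.

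To count components we use a spiked structure of the kind under which the BIC is consistent in [5]. The small eigenvalues need not be equal.

**Condition (S).** For a fixed $p^*\ge0$, we have $k\lambda_{p^*+1}(\Sigma)=O(1)$ and, if $p^*\ge1$, also $k\lambda_{p^*}(\Sigma)/\log k\to\infty$. With $\Pi$ the projection onto the orthogonal complement of the first $p^*$ eigenvectors of $\Sigma$, the limits
$$
\kappa_j=\lim_{n\to\infty}\frac{\lambda_j(\Pi K\Pi)}{1-s^{-2}},\qquad j\ge1,
$$
exist.

These limits always exist along subsequences, and $\sum_j\kappa_j<\infty$.

**Corollary 2.3.** *Assume Model R and (S).*

(a) *For $j\le p^*$, $\widehat\lambda_j^\bullet/\lambda_j(\Sigma)\to1$ in probability.*

(b) $k\widehat\lambda^F_{p^*+1}=O_{\mathbb P}(1)$.

(c) *For fixed $j\ge1$, $\ k\widehat\lambda^R_{p^*+j}\big/\big((1-s^{-2})L\big)\to\kappa_j$ in probability.*

(d) *If $\operatorname{rank}K\le\nu$, then $k\widehat\lambda^R_{p^*+\nu+1}=O_{\mathbb P}(1)$.*

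### 2.3. Examples

**Example 2.4 (one spurious component).** Let $A=B$ have i.i.d. components with a fixed nondegenerate law. Then $\beta=0$, so $p^*=0$ by Theorem 2.2(c). All $\psi_j$ equal one function $\psi$, the matrix $K$ is a multiple of $\mathbf e\mathbf e^\top$, and
$$
\kappa_1=\frac1{\operatorname{Var}B_1}\int_0^\infty\psi(r)^2\,dr,\qquad\kappa_2=0 .
$$
Here $\kappa_1>0$ whenever $B_1$ is nondegenerate on $\{B_1>0\}$.

Let $V$ be standard normal. For $B_1=e^{\sigma V-\sigma^2/2}$, which gives the exchangeable Hüsler–Reiss model,
$$
\kappa_1=\frac{2e^{\sigma^2}\big(\Phi(-\sigma)-\Phi(-\sigma/2)\big)+2e^{2\sigma^2}\big(\Phi(-\sigma)-\Phi(-3\sigma/2)\big)}{e^{\sigma^2}-1}. \tag{2.1}
$$

| Law of $B_1$ | Model | $\kappa_1$ | $1/\kappa_1$ (rounded) |
|---|---|---|---|
| $\sqrt{2\pi}\,V^+$ | Gaussian directions | $(16/3-27\pi/16)/(\pi-1)$ | 67.1 |
| exponential | Dirichlet | $3/35$ | 11.7 |
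| lognormal, $\sigma=1$ | Hüsler–Reiss | $\approx0.316$ | 3.17 |
| lognormal, $\sigma=2$ | Hüsler–Reiss | $\approx2.10$ | 0.48 |

**Example 2.5 (many spurious components).** Let $A=B$ have independent lognormal components whose parameters take $\nu$ distinct values $\sigma_1,\dots,\sigma_\nu>0$, with positive limiting proportions. Then $p^*=0$ and $\kappa_\nu>0=\kappa_{\nu+1}$.

**Example 2.6 (true and spurious components).** Take $B$ as in Example 2.4 and $p$ disjoint groups of $m$ coordinates, where $m/\log d\to\infty$ and $m\le d^{2\beta}$. Obtain $A$ by copying the first coordinate of each group to the whole group. Then (S) holds with $p^*=p$, and the $\kappa_j$ are those of Example 2.4.

**Example 2.7 (the models of [5]).** The spiked angular Gaussian model of [5, Section 5.3], with unit noise variance and spikes $O(d^{2\beta})$, satisfies (R1) and (R2) after rescaling its coordinates. So does the directional model of [5] with Gaussian entries and spikes $O(d^{1/2})$. In both cases $K$ is the matrix belonging to the first row of the table. In the directional model one can take $\beta=0$. Thus standardization removes its diverging spikes, and the only diverging eigenvalue of $k\widehat\Sigma^R$ is spurious.

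## 3. Information criteria for the number of principal components after standardization

**Definition 3.1.** Let $N=\min(d,k')$ and $M=\max(d,k')$. For eigenvalues $\widehat\lambda_j=\widehat\lambda_j^\bullet$ and a penalty weight $C_n>0$, put
$$
\bar\lambda_p=\frac1{N-1-p}\sum_{j=p+1}^{N-1}\widehat\lambda_j,\qquad
\mathrm{IC}(p)=\sum_{j=1}^p\log\widehat\lambda_j+(N-1-p)\log\bar\lambda_p+C_n\frac{(p+1)(N-p/2)}M .
$$
The estimator $\widehat p^{\,\bullet}$ minimizes $\mathrm{IC}(p)$ over $0\le p\le q_n$, where $q_n\to\infty$ and $q_n=o(d)$.

For $\ell=0$ and up to additive constants, $C_n=2$ gives the criteria $\mathrm{AIC}^\circ$ and $\mathrm{AIC}^*$ of [5], and $C_n=\log M$ gives $\mathrm{BIC}^\circ$ and $\mathrm{BIC}^*$. We also admit the candidate $p=0$.

**Theorem 3.2.** *Assume Model R and (S). Let $C_n/\log k\to\rho\in[0,\infty)$ and $\log(\ell+1)/\log k\to\gamma\in[0,1]$.*

(a) *If $C_n\to\infty$, then $\widehat p^{\,F}=p^*$ w.h.p.*

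(b) *If $\rho>0$ and $\rho\ne(1-\gamma)\max(1,c)\kappa_j$ for all $j$, then w.h.p.*
$$
\widehat p^{\,R}=p^*+\#\{j:\ (1-\gamma)\max(1,c)\,\kappa_j>\rho\}.
$$

(c) *If $C_n=o(L)$ and $\kappa_j>0$, then $\widehat p^{\,R}\ge p^*+j$ w.h.p.*

**Corollary 3.3.** *Assume Model R and (S), and standardize by ranks.*

(a) *The AIC is inconsistent whenever $\kappa_1>0$.*

(b) *For $\ell=0$, the BIC is consistent if $\max(1,c)\kappa_1<1$ and overestimates $p^*$ w.h.p. if $\max(1,c)\kappa_1>1$.*

(c) *For $\ell=\lfloor k/\log k\rfloor$, the BIC is consistent for every $c$.*

**Remark 3.4.**

(a) The last column of the table is the critical value of $\max(1,c)$. For comparison, $d/k$ ranges from $1.3$ to $20$ in the application of [5].

(b) The $\kappa_j$ in Example 2.5 do not depend on $c$. For large $c$ the untrimmed BIC therefore selects $\nu$ components with ranks and none with the true margins.

Theorem 3.2(a) does not cover the AIC. The next result confirms that its failure, too, can be caused by the ranks alone.

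**Proposition 3.5.** *In Example 2.4 with $\ell=0$, suppose that*
$$
\xi:=\frac{\operatorname{Var}\big(B_1-B_1^2/(2s^2)\big)}{\operatorname{Var}B_1}<\frac{\min(1,c)}3 .
$$
*Then the AIC computed with the true margins is consistent.*

In the first two rows of the table, $\xi=(\pi-11/4)/(\pi-1)\approx0.18$ and $\xi=1/4$. In these models, for every $c\ge1$, the AIC is correct w.h.p. with the true margins and wrong w.h.p. with ranks.

## 4. Conclusion

When the dimension is proportional to the number of extremes, the margins cannot be treated as known in choosing the number of principal components. Their estimation creates eigenvalues on the scale of the BIC penalty. Each dyadic block of order statistics contributes equally to them, which is why removing a vanishing fraction of the extremes repairs the BIC.

The results are proved for scale mixtures whose multipliers have all moments and whose spikes are below $d^{1/2}$, with standard Fréchet margins and the Euclidean norm. They are asymptotic, and since $\log k$ grows slowly, the effect at moderate $k$ will depend on the size of $\kappa_1$. We make no claim about the precipitation data of [5]. Stronger spikes and the boundary case in Theorem 3.2(b) remain open.

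## Appendix A. Proofs of Section 2

Besides Rosenthal's inequality we use the following results.

* **Efron–Stein** [4, Theorem 3.1]. If $Y$ is a function of independent variables, then $\operatorname{Var}Y\le\sum_l\mathbb E(Y-Y_l)^2$. Here $Y_l$ may be obtained by resampling the $l$-th variable, or may be any function of the other variables.
* **Latała** [14]. A matrix with $O(d)$ rows and columns and independent centered entries with bounded fourth moments has expected norm $O(\sqrt d)$.
* **Hardy** [13, Theorem 341]. The matrix $(1/\max(i,l))_{i,l\ge1}$ has norm at most $4$.
* **Daniels** [15, Section 9.1]. The empirical distribution function $G_n$ of a sample from a continuous $G$ satisfies $\sup G_n/G=O_{\mathbb P}(1)$.

Let $(Z_i,U_i,B_i)$ be i.i.d. copies of $(Z,U,B)$. From now on $A_i$ and $B_i$ denote the vectors of observation $i$, with entries $A_{ij}$ and $B_{ij}$. Put
$$\zeta_i=n/Z_i,\qquad y_i^\bullet=\zeta_iX_i^\bullet/n .$$
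The $\zeta_i$ are exponential with mean $n$, and $\Theta_i^\bullet=\vartheta(y_i^\bullet)$. We write $\zeta=(\zeta_1,\dots,\zeta_n)$, $\|\cdot\|_{q,x}$ for the $L^q$ norm given $\zeta_i=x$, and $\mathbb E_l$ for integration over observation $l$ only.

For exchangeable pairs $(\zeta_i,Y_i)$,
$$
\mathbb E\sum_i1\{\zeta_i\in J\}Y_i=\int_J\mathbb E[Y_1\mid\zeta_1=x]\,e^{-x/n}\,dx. \tag{A.1}
$$
By Rosenthal's inequality and (R2),
$$
\big\||B|/\sqrt d-s\big\|_q\le Cd^{-1/2},\qquad\|A-B\|_q/\sqrt d\le Cd^{\beta-1/2}. \tag{A.2}
$$
Hence the event
$$
\mathcal E=\Big\{\big||B|/\sqrt d-s\big|+|A-B|/\sqrt d\le k^{-1/4}\Big\}
$$
fails with probability $O(d^{-q})$ for every $q$. Let $I=\{i:\zeta_i\le2k\}$. W.h.p. $\#I\le3k$ and $\mathcal E$ holds for every observation in $I$.

### A.1. Linearization and selection of the extremes

Put $f(r;a,a')=a^21\{ra\le a'\}$ and
$$
\varepsilon_{ij}=\frac1{\zeta_i}\sum_{l\ne i}(1-\mathbb E_l)\,f(\zeta_l/\zeta_i;A_{ij},A_{lj}).
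$$
Define $\varepsilon^\circ_{ij}$ in the same way with $B$ in place of $A$.

**Lemma A.1.** *We have $|y^F_{ij}-A_{ij}|\le C\zeta_i/n$. Moreover, $y^R_{ij}=A_{ij}-\varepsilon_{ij}+\delta_{ij}$, where for $x\ge1$ and every $q$,*
$$
\|\varepsilon_{ij}\|_{q,x}+\|\varepsilon^\circ_{ij}\|_{q,x}\le Cx^{-1/2},\qquad\|\delta_{ij}\|_{q,x}\le C(1/x+x/n).
$$

*Proof.* Condition on $\zeta_i=x$ and on $U_i$. Write $a=A_{ij}$, $t=x/a\in(0,\infty]$ and $R=R_{ij}$. For $l\neq i$, the function
$$\pi(t)=\mathbb P(\zeta_l\le tA_{lj})=\mathbb E(1-e^{-tA_{lj}/n})$$
satisfies $0\le t-n\pi(t)\le Ct^2/n$. Choose $c_0\in(0,1]$ such that $n\pi(t)\ge3t/4$ for $t\le c_0n$.

Since $1/z-1\le-1/\log(1-z)\le1/z$ on $(0,1)$, we have
$$y^R_{ij}=\frac xR+O(x/n),\qquad y_{ij}^F=\frac{x}{n(1-F_j(X_{ij}))}+O(x/n).$$
If $a>0$, then $1-F_j(X_{ij})=\pi(t)$, the variable $R-1$ is binomial with mean $\mu=(n-1)\pi(t)\le t$, and $\varepsilon_{ij}=(a^2/x)(R-1-\mu)$. The conditional $L^q$ norm of $\varepsilon_{ij}$ is thus at most $C(a^2/x)(1+\sqrt t)$. If $a=0$, then $\varepsilon_{ij}=0$. The same binomial bound applies to $\varepsilon_{ij}^\circ$.

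*Case $t\le c_0n$.* Here $|x/(n\pi(t))-a|\le Cat/n=Cx/n$, which is the claim for $y^F_{ij}$. Further,
$$
\frac xR-a+\varepsilon_{ij}=\frac{a^2}x\Big(\frac{(R-t)^2}R+t-\mu-1\Big).
$$
We have $\mu\ge t/2$ and $0\le t-\mu\le1+Ct^2/n$. Binomial moment bounds give $\|R-t\|_{4q}\le C(1+\sqrt t+t^2/n)$ and $\|1/R\|_{2q}\le C/(1+t)$. So the displayed expression has $L^q$ norm at most
$$C(a^2/x)(1+t^2/n)=C(a^2/x+x/n).$$

*Case $t>c_0n$.* Here $a\le Cx/n$ and $|\varepsilon_{ij}|\le a^2n/x\le Cx/n$. Also $1-F_j(X_{ij})\ge\pi(c_0n)\ge3c_0/4$, and $R-1$ dominates a binomial variable with parameters $n-1$ and $\pi(c_0n)$. Hence $y_{ij}^F$ and $\|x/R\|_q$ are $O(x/n)$.

Integrating over $a$ completes the proof. ∎

**Lemma A.2.** *Let $m\to\infty$, $m\le k$ and $w=m^{3/4}$. Let $T$ index the $m$ largest of the norms $|X_i^\bullet|$. Then w.h.p.*
$$\{i:\zeta_i\le m-3w\}\subset T\subset\{i:\zeta_i\le m+3w\}.$$

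*Proof.* For $m'=m\pm2w$ let
$$E(m')=\{i:|X_i^\bullet|>s\sqrt d\,n/m'\}=\{i:|y_i^\bullet|/\sqrt d>s\zeta_i/m'\}.$$
Put $D_i=\big(|y_i^\bullet-A_i|+\big||A_i|-s\sqrt d\big|\big)/\sqrt d$. For $x\ge m/2$, Lemma A.1 and (A.2) give $\|D_i\|_{q,x}\le C(m^{\beta-1/2}+x/n)$.

If $\zeta_i=x\ge m'+w$ and $i\in E(m')$, then $D_i\ge s(x-m')/m'\ge xm^{-5/4}/C$. This has conditional probability at most
$$
C\big(m^{\beta-1/4}\,m/x\big)^q+C\big(m^{5/4}/n\big)^q. \tag{A.3}
$$
By (A.1) and (R3), the expected number of such indices is $O(m^{1-q(1/4-\beta)}+n^{1-q/6})$. This tends to zero for large $q$.

Now let $\zeta_i\le m'-w$ and $i\notin E(m')$. Increase $\zeta_i$ to $m'-w$, keeping all other variables fixed. The coordinates of $X_i^\bullet$ with $A_{ij}>0$ do not increase. The norm of $y_i^\bullet$ restricted to them is at least $|A_i|-|y_i^\bullet-A_i|$. Therefore $D_i\ge sw/m'$ after the change. The probability of this is bounded by (A.3) at $x=m'-w$, so the expected number of such indices also tends to zero.

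Thus w.h.p. $\{\zeta_i\le m'-w\}\subset E(m')\subset\{\zeta_i\le m'+w\}$. Finally, $\#\{i:\zeta_i\le m\pm w\}=m\pm w+O_{\mathbb P}(\sqrt m)$, because $m^2/n=O(\sqrt m)$. Hence w.h.p. $E(m-2w)\subset T\subset E(m+2w)$. ∎

### A.2. The displacement of the angles

Call a family $(w_i)_{i\in I}$ of vectors *negligible* if the matrix with these rows has spectral norm $O_{\mathbb P}(1)$. A sufficient condition is $\sum_{i\in I}|w_i|^2=O_{\mathbb P}(1)$. Define
$$
u_i=-\frac{1\{\zeta_i\ge1\}}{\zeta_i}\sum_{l\ne i}(1-\mathbb E_l)\,\Psi(\zeta_l/\zeta_i).
$$
These vectors depend only on $\zeta$ and lie almost surely in the range of $K$.

**Lemma A.3.**

(a) *The family $\vartheta(B_i)-\mathbf e/s$ is negligible.*

(b) $\sum_{i\in I}|\Theta_i^F-\vartheta(A_i)|^2=o_{\mathbb P}(1)$.

(c) *The family $\Theta_i^R-\vartheta(A_i)-u_i$ is negligible, and $\|u_i\|_{4,x}\le Cx^{-1/2}$.*

*Proof.* (a) Write
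$$
\vartheta(B_i)-\frac{\mathbf e}s=\frac{B_i-\mathbf 1}{|B_i|}+\Big(\frac{\sqrt d}{|B_i|}-\frac1s\Big)\mathbf e. \tag{A.4}
$$
The first family is negligible by Latała's bound and the second by (A.2).

(b) By Lemma A.1, the sum is $O(k\cdot(k/n)^2)=o(1)$ w.h.p.

(c) There are only $O_{\mathbb P}(1)$ indices with $\zeta_i<1$, so it suffices to consider $I_1=\{i:1\le\zeta_i\le2k\}$. We write $\equiv$ for equality up to a negligible family.

**Step 1: linearization.** Let $h_i=y_i^R-A_i$. By Lemma A.1 and (A.1),
$$
\sum_{I_1}\frac{|\delta_i|^2}d+\sum_{I_1}\frac{|h_i|^4}{d^2}=O_{\mathbb P}(1),\qquad\sum_{I_1}\frac{|\varepsilon_i|^2}d=O_{\mathbb P}(\log k).
$$
For $a\ne0$ and all $h$,
$$\Big|\vartheta(a+h)-\vartheta(a)-\frac{(\mathrm{Id}-\vartheta(a)\vartheta(a)^\top)h}{|a|}\Big|\le \frac{C|h|^2}{|a|^2}.$$
On $\mathcal E$, the matrix $\sqrt d\,(\mathrm{Id}-\vartheta(A_i)\vartheta(A_i)^\top)/|A_i|$ is within $Ck^{-1/4}$ in norm of $(\mathrm{Id}-B_iB_i^\top/(s^2d))/s$. Therefore
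$$
\Theta_i^R-\vartheta(A_i)\equiv-\frac1{s\sqrt d}\Big(\mathrm{Id}-\frac{B_iB_i^\top}{s^2d}\Big)\varepsilon_i. \tag{A.5}
$$

**Step 2: passage to independent coordinates.** For $a,a',b,b'\ge0$,
$$
\int_0^\infty\big(f(r;a,a')-f(r;b,b')\big)^2dr=a^3a'+b^3b'-2ab\min(a'b,ab').
$$
The right-hand side vanishes at $(a,a')=(b,b')$ and is at most $C(a+a'+b+b')^3(|a-b|+|a'-b'|)$. The density of $\zeta_l/x$ is at most $x/n$, so
$$\|\varepsilon_{ij}-\varepsilon^\circ_{ij}\|_{2,x}^2\le Cx^{-1}\|A_{ij}-B_{ij}\|_2 .$$
It follows that $\mathbb E\sum_{I_1}|\varepsilon_i-\varepsilon_i^\circ|^2/d\le Cd^{\beta-1/2}\log k\to0$. We may thus replace $\varepsilon_i$ by $\varepsilon_i^\circ$ in (A.5).

Given $\zeta$, the columns $(B_{ij},\varepsilon^\circ_{ij})_{i}$ are independent in $j$. Put
$$\mu_i=\mathbb E[\varepsilon_i^\circ\mid\zeta],\qquad b_i=d^{-1}\mathbb E[B_i^\top\varepsilon_i^\circ\mid\zeta].$$
Then $\|B_i^\top\varepsilon_i^\circ/d-b_i\|_{2,x}^2\le C/(dx)$. By the definition of $\Psi$, we have $u_i=-(\mu_i-b_i\mathbf 1/s^2)/(s\sqrt d)$. The moment bound for $u_i$ therefore follows from Lemma A.1 and Jensen's inequality, and
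$$
\Theta_i^R-\vartheta(A_i)-u_i\equiv-\frac{\varepsilon_i^\circ-\mu_i}{s\sqrt d}+\frac{b_i(B_i-\mathbf 1)}{s^3\sqrt d}. \tag{A.6}
$$
By (A.1),
$$
\Lambda:=\sum_{i\in I_1}\frac1d\sum_j\mathbb E[(\varepsilon^\circ_{ij})^4\mid\zeta]=O_{\mathbb P}(1).
$$
Since $\max_{I_1}|b_i|\le C\Lambda^{1/4}$, the last family in (A.6) is negligible by Latała's bound.

**Step 3: the centered errors.** The Frobenius norm is too crude for the remaining family. Let $\eta_j=(\varepsilon^\circ_{ij}-\mu_{ij})_{i\in I_1}$ and $G=d^{-1}\sum_j\mathbb E[\eta_j\eta_j^\top\mid\zeta]$. By conditional independence,
$$
\mathbb E\Big[\Big\|\frac1d\sum_j\eta_j\eta_j^\top-G\Big\|_F^2\,\Big|\,\zeta\Big]\le\frac1{d^2}\sum_j\mathbb E[|\eta_j|^4\mid\zeta]\le\frac{C\,\#I_1}d\,\Lambda=O_{\mathbb P}(1).
$$
It remains to show that $\|G\|=O_{\mathbb P}(1)$.

Resampling $B_{lj}$ changes $\varepsilon^\circ_{lj}$, and it changes one summand of each other $\varepsilon^\circ_{ij}$. Given $\zeta$, the latter change has $L^2$ norm at most
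$$C\zeta_i^{-1}\min(1,\zeta_i^2/\zeta_l^2)\le C/\max(\zeta_i,\zeta_l).$$
Apply the Efron–Stein inequality to $a^\top\eta_j$ for a unit vector $a$, and average over $j$. This gives
$$
a^\top Ga\le C\Lambda^{1/2}+C\sum_{l=1}^n\Big(\sum_{i\in I_1}\frac{|a_i|}{\max(\zeta_i,\zeta_l)}\Big)^2 .
$$
By Daniels' theorem, the increasing order statistics satisfy $\max_l l/\zeta_{(l)}=O_{\mathbb P}(1)$. Hardy's inequality now bounds the right-hand side by $O_{\mathbb P}(1)$, uniformly in $a$. ∎

Let $J_0=[x_0,x_1]=[2(\ell+1),k/2]$ and define
$$H=\sum_i1\{\zeta_i\in J_0\}\,u_iu_i^\top .$$

**Lemma A.4.** *We have $\mathbb E\operatorname{tr}H\le CL$ and $\mathbb E\|H-LK\|_F^2\le CL$.*

*Proof.* The first bound follows from (A.1) and Lemma A.3(c). Since $|\Psi(r)|\le C\min(1,r^{-2})$, for $x\in J_0$ we have $|\mathbb E\Psi(\zeta_1/x)|\le Cx/n$ and, in Frobenius norm,
$$
n\,\mathbb E\big[\Psi(\zeta_1/x)\Psi(\zeta_1/x)^\top\big]=x\int_0^\infty\Psi(r)\Psi(r)^\top e^{-rx/n}dr=xK+O(x^2/n).
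$$
Hence $\mathbb E[u_iu_i^\top\mid\zeta_i=x]=K/x+O(1/n)$, and (A.1) gives $\|\mathbb EH-LK\|_F\le C$.

For $i\ge2$, let $u_i'$ be $u_i$ without the summand $l=1$. It obeys the same moment bound. Put $H'=\sum_{i\ge2}1\{\zeta_i\in J_0\}u_i'u_i'^\top$. The Efron–Stein inequality, applied to each entry, gives
$$\mathbb E\|H-\mathbb EH\|_F^2\le n\,\mathbb E\|H-H'\|_F^2 .$$
With $g(z,x)=\min(1,x^2/z^2)+x/n$ we have $|u_i-u_i'|\le Cg(\zeta_1,\zeta_i)/\zeta_i$. Therefore
$$
\|H-H'\|_F\le1\{\zeta_1\in J_0\}|u_1|^2+C\sum_{m:\ x_0/2\le2^m\le x_1}g(\zeta_1,2^m)\,Q_m ,
$$
where $Q_m$ is the sum of $\zeta_i^{-1}(|u_i'|+\zeta_i^{-1})$ over all $i\ge2$ with $\zeta_i\in[2^m,2^{m+1})$.

The number of terms in $Q_m$ has third moment $O(2^{3m})$, and the sum of their fourth powers has mean $O(2^{-5m})$. Hölder's inequality gives $\|Q_m\|_2\le C2^{-m/2}$. Also, $Q_m$ is independent of $\zeta_1$. Given $\zeta_1=z$, the $L^2$ norm of $\|H-H'\|_F$ is thus at most
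$$
\frac{C\sqrt{x_1}}n+C\begin{cases}x_0^{-1/2},&z<x_0,\\ z^{-1/2},&x_0\le z\le x_1,\\ x_1^{3/2}z^{-2},&z>x_1.\end{cases}
$$
Squaring and integrating against $e^{-z/n}dz$ yields $n\,\mathbb E\|H-H'\|_F^2\le CL$. ∎

### A.3. Proof of Theorem 2.2

Let $W$ be $\vartheta(A)-\vartheta(B)$ minus its mean, and put $\Omega=\mathbb EWW^\top$. By (A.2), both $\vartheta(A)-\vartheta(B)$ and $W$ have $L^q$ norms $O(d^{\beta-1/2})$. In particular $k\|\Omega\|=O(d^{2\beta})$. All estimates below are uniform over unit vectors $v$.

**Step 1: the population matrix.** With $\omega=|A|/\mathbb E|A|$,
$$v^\top\Sigma v=\min_{|z|\le1}\mathbb E\big[\omega\,(v^\top\vartheta(A)-z)^2\big].$$
On $\mathcal E$ we have $\omega=1+O(k^{-1/4})$, while $\mathbb E[(1+\omega)1_{\mathcal E^c}]=O(d^{-2})$. Hence
$$v^\top\Sigma v=(1+O(k^{-1/4}))\operatorname{Var}(v^\top\vartheta(A))+O(d^{-2}).$$
By (A.4) and (A.2), $\operatorname{Var}(v^\top\vartheta(B))\le C/d$. Since $k^{-1/4}d^\beta\to0$, the triangle inequality in $L^2$ gives
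$$
\sqrt{k'v^\top\Sigma v}=\sqrt{k'\operatorname{Var}(v^\top\vartheta(A))}+O(1)=\sqrt{k'v^\top\Omega v}+O(1). \tag{A.7}
$$
This proves the second assertion of (c).

**Step 2: the selected observations.** Put $J_\pm=[\ell\mp3\ell^{3/4},\,k\pm3k^{3/4}]$ and $S=S^\bullet$. By Lemma A.2, w.h.p.
$$\{i:\zeta_i\in J_-\}\subset S\subset\{i:\zeta_i\in J_+\}.$$
The matrices $\sum_i1\{\zeta_i\in J_\pm\}W_iW_i^\top$ have mean $k'(1+O(k^{-1/4}))\Omega$. Their mean squared Frobenius deviation is at most $2k\,\mathbb E|W|^4=O(d^{4\beta-1})=o(1)$. Hence
$$
\sum_{i\in S}(v^\top W_i)^2=k'(1+O(k^{-1/4}))\,v^\top\Omega v+o_{\mathbb P}(1). \tag{A.8}
$$
The sum of the $W_i$ with $\zeta_i\in J_-$ has second moment $o(k)$. The sum of the $|W_i|$ with $\zeta_i\in J_+\setminus J_-$ has mean $O(k^{1/4+\beta})$. Thus $|\sum_SW_i|=o_{\mathbb P}(\sqrt k)$.

**Step 3: the rank-based matrix.** Put $\tilde u_i=1\{\zeta_i\in J_0\}u_i$, and note that $J_0\subset J_-$ for large $n$. The integral of $1/x$ over $(J_+\setminus J_0)\cap[1,\infty)$ is bounded, so $\sum_S|u_i-\tilde u_i|^2=O_{\mathbb P}(1)$. By Lemma A.3, on $S$,
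$$
\Theta_i^R\equiv\frac{\mathbf e}s+\mathbb E[\vartheta(A)-\vartheta(B)]+W_i+\tilde u_i .
$$
Moreover, $\mathbb E\sum_i|\tilde u_i|\le C\sqrt k$. So $\bar\Theta^R$ is within $O_{\mathbb P}(k^{-1/2})$ of the sum of the two deterministic terms. Since $\operatorname{tr}\widehat\Sigma^R=1-|\bar\Theta^R|^2$, the trace formula in (c) follows. We also obtain
$$
\sqrt{k'v^\top\widehat\Sigma^Rv}=\Big(\sum_{i\in S}\big(v^\top(W_i+\tilde u_i)\big)^2\Big)^{1/2}+O_{\mathbb P}(1).
$$
The $W_i$ are centered, independent, and independent of $\zeta$. Therefore
$$\mathbb E\Big\|\sum_iW_i\tilde u_i^\top\Big\|_F^2=\mathbb E|W|^2\;\mathbb E\operatorname{tr}H\to0 .$$
By (A.8), the sum under the square root equals
$$k'(1+O(k^{-1/4}))\,v^\top\Omega v+v^\top Hv+o_{\mathbb P}(1).$$
Dropping the factor $1+O(k^{-1/4})$ changes the root by $O(k^{-1/4}d^\beta)=o(1)$. Replacing $\Omega$ by $\Sigma$ changes it by $O(1)$, by (A.7). Together with Lemma A.4, this proves (b).

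The same argument with $\tilde u_i=0$ proves (a) and the trace formula for $\widehat\Sigma^F$. ∎

### A.4. Proof of Corollary 2.3

By the Courant–Fischer theorem and Theorem 2.2, uniformly in $j$,
$$
\sqrt{k'\widehat\lambda_j^F}=\sqrt{\lambda_j(k'\Sigma)}+O_{\mathbb P}(1),\qquad\sqrt{k'\widehat\lambda_j^R}=\sqrt{\lambda_j(k'\Sigma+H)}+O_{\mathbb P}(1). \tag{A.9}
$$
Since $\|H\|=O_{\mathbb P}(L)$ and $\operatorname{rank}H\le\operatorname{rank}K$, Weyl's inequalities give (a), (b) and (d).

For (c), note that $\|H/L-K\|=o_{\mathbb P}(1)$. It suffices to show that $D=k'\Sigma/L+K$ satisfies $\lambda_{p^*+j}(D)=\lambda_j(\Pi K\Pi)+o(1)$. This is clear for $p^*=0$. Otherwise, interlacing gives
$$\lambda_{p^*+j}(D)\le\lambda_j(\Pi D\Pi)=\lambda_j(\Pi K\Pi)+o(1).$$
For the lower bound, let $v=v_1+v_2$ be a unit vector with $v_1\in\ker\Pi$ and $v_2$ in the span of the first $j$ eigenvectors of $\Pi K\Pi$ on the range of $\Pi$. Put $\tau=k'\lambda_{p^*}(\Sigma)/L\to\infty$. If $|v_1|^2\ge\tau^{-1/2}$, then $v^\top Dv\ge\sqrt\tau$. Otherwise $v^\top Dv\ge v^\top Kv\ge\lambda_j(\Pi K\Pi)-o(1)$. The Courant–Fischer theorem finishes the proof. ∎

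### A.5. Proofs for the examples

Here subscripts refer to coordinates, as in Section 2.

*Example 2.4.* We have $\psi(0+)=\mathbb P(B_1>0)(s^2-\mathbb EB_1^3/s^2)$. By the Cauchy–Schwarz inequality, $s^4\le\mathbb EB_1\,\mathbb EB_1^3$, with equality only if $B_1$ is constant on $\{B_1>0\}$. In all other cases $\psi(0+)<0$, so $\kappa_1>0$.

In the exponential case, $\psi(r)=2(1+r)^{-3}-3(1+r)^{-4}$ and $\int\psi^2=3/35$.

In the Gaussian case $s^2=\pi$. With $r=\cot\alpha$, polar coordinates give
$$\psi=\alpha-\sin\alpha\cos\alpha-(2-3\cos\alpha+\cos^3\alpha).$$
Two integrations by parts yield
$$
\int_0^\infty\psi^2dr=-2\int_0^{\pi/2}(2\sin^2\alpha-3\sin^3\alpha)(\sin^2\alpha-\sin^3\alpha)\,d\alpha=\frac{16}3-\frac{27\pi}{16}.
$$

In the lognormal case, exponential tilting gives
$$
\mathbb E[B_1^m1\{rB_1\le B_1'\}]=e^{m(m-1)\sigma^2/2}\,\mathbb P(T_m\ge r),\qquad\log T_m\sim\mathcal N(-m\sigma^2,2\sigma^2). \tag{A.10}
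$$
For two independent variables $T,T'$ of this form, with means $a$ and $b$,
$$
\int_0^\infty\mathbb P(T\ge r)\,\mathbb P(T'\ge r)\,dr=\mathbb E\min(T,T')=a\,\Phi\Big(\frac{\log(b/a)}{2\sigma}-\sigma\Big)+b\,\Phi\Big(\frac{\log(a/b)}{2\sigma}-\sigma\Big).
$$
Expanding $\psi^2$ gives (2.1).

*Example 2.5.* The rank of $K$ is at most $\nu$. Let $w_a$ be the limiting proportions, $\psi^{(a)}$ the limit of $\psi_j$ in group $a$, and $s_\infty=\lim s$. The first $\nu$ eigenvalues of $K$ converge to those of the Gram matrix $\big(s_\infty^{-2}\sqrt{w_aw_b}\int\psi^{(a)}\psi^{(b)}\big)_{a,b}$.

The $2\nu$ normal laws in (A.10) with $m\in\{2,3\}$ are distinct, so their survival functions are linearly independent. The one with $m=2$ and $\sigma=\sigma_a$ occurs only in $\psi^{(a)}$. Hence the Gram matrix is positive definite.

*Example 2.6.* We have $\|A-B\|_q=O(\sqrt m)$ and $\||A|^2-|B|^2\|_q=O(m)=O(\sqrt d)$. Therefore $\|\vartheta(A)-A/(s\sqrt d)\|_2=O(d^{-1/2})$, and (A.7) gives
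$$\sqrt{k\,v^\top\Sigma v}=\sqrt{k\,v^\top\operatorname{Cov}(A)v/(s^2d)}+O(1).$$
The matrix $\operatorname{Cov}(A)$ has $p$ eigenvalues equal to $m(s^2-1)$, and the others are at most $s^2-1$. So $p^*=p$. Taking $v=\mathbf e$ gives $k\,\mathbf e^\top\Sigma\mathbf e=O(1)$, and hence $|\Pi\mathbf e|\to1$.

*Example 2.7.* Let $V$ be standard normal in $\mathbb R^d$ and $B=\sqrt{2\pi}\,V^+$.

The first model is $X=ZY$ with $Y=V+\sum_h\sqrt{\lambda_h}\,g_hv_h$, for finitely many unit vectors $v_h$ and independent standard normal $g_h$. With $\sigma_j^2=\operatorname{Var}Y_j$ we have $A_j=\sqrt{2\pi}\,Y_j^+/\sigma_j$ and
$$\sum_j\mathbb E(Y_j/\sigma_j-V_j)^2=2\sum_j(1-1/\sigma_j)\le\sum_h\lambda_h .$$
Equivalence of Gaussian moments gives (R2).

The second model is $X=ZY/|Y|$, where $Y$ is Gaussian and equals $V$ outside a fixed number of coordinates, whose variances are $O(\sqrt d)$. Then $\|\sqrt d/|Y|-1\|_q=O(d^{-1/2})$. Hence $\|A_j-\sqrt{2\pi}\,Y_j^+/\sigma_j\|_q=O(d^{-1/2})$ uniformly in $j$, and $\|A-B\|_q=O(1)$. ∎

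## Appendix B. Proofs of Section 3

*Proof of Theorem 3.2 and Corollary 3.3.* As in [1], we study successive differences of the criterion. With $x_p=\widehat\lambda_p/\bar\lambda_p\ge1$,
$$
\Delta_p:=\mathrm{IC}(p)-\mathrm{IC}(p-1)=C_n\frac{N-p}M+\log x_p-(N-p)\log\Big(1+\frac{x_p-1}{N-p}\Big).
$$
In particular,
$$
\Delta_p\ge C_n\frac{N-p}M-(x_p-1-\log x_p). \tag{B.1}
$$
By (A.9), Ky Fan's inequality, (S) and Theorem 2.2(c),
$$k\sum_{j\le q_n}\widehat\lambda_j=O_{\mathbb P}\big(d^{2\beta}+q_n+\sqrt{q_n}\,L\big)=o_{\mathbb P}(k).$$
Also $\widehat\lambda_N\le1/N$, and $\widehat\lambda_j=0$ for $j>N$. The trace formula therefore gives, uniformly in $1\le p\le q_n$,
$$
x_p=(1+o_{\mathbb P}(1))\frac{N\widehat\lambda_p}{1-s^{-2}}=o_{\mathbb P}(N). \tag{B.2}
$$
Put $z_p=M\widehat\lambda_p/((1-s^{-2})C_n)$, which is nonincreasing in $p$, and fix $\epsilon>0$. Two facts follow.

1. By (B.1) and (B.2), w.h.p. $\Delta_p>0$ for all $p\le q_n$ with $z_p\le1-\epsilon$.
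2. If $p$ is fixed and $k\widehat\lambda_p\to\infty$ in probability, then
$$\Delta_p=\frac{C_nN}M\big(1+o(1)-(1+o_{\mathbb P}(1))z_p\big).$$
So w.h.p. $\Delta_p<0$ whenever $z_p\ge1+\epsilon$.

By Corollary 2.3(a), $z_p\to\infty$ in probability for $p\le p^*$. Under the assumptions of (a), Corollary 2.3(b) gives $z_{p^*+1}\to0$. Under those of (b), Corollary 2.3(c) gives
$$z_{p^*+j}\to(1-\gamma)\max(1,c)\kappa_j/\rho .$$
Under those of (c), it gives $z_{p^*+j}\to\infty$. The two facts now prove the theorem.

Corollary 3.3 follows by taking $C_n=2$ in (a), $(\rho,\gamma)=(1,0)$ in (b), and $(\rho,\gamma)=(1,1)$ in (c). The overestimation in (b) uses only $\Delta_p<0$ for $p\le p^*+1$, so it needs no condition on $\kappa_2,\kappa_3,\dots$. ∎

*Proof of Proposition 3.5.* By Lemmas A.2 and A.3(b), $(k\widehat\lambda_1^F)^{1/2}$ is at most $o_{\mathbb P}(1)$ plus the norm of the matrix with rows $\vartheta(B_i)-\mathbf e/s$, $\zeta_i\in J_+$. This matrix has $k(1+o_{\mathbb P}(1))$ rows, selected independently of the $B_i$. Its squared norm is at most the sum of the squared norms of its parts orthogonal and parallel to $\mathbf e$.

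By [16], a $k\times d$ matrix with i.i.d. centered entries of variance one and finite fourth moment has norm $(1+o_{\mathbb P}(1))(\sqrt k+\sqrt d)$. By (A.4), the orthogonal part thus contributes at most $(1-s^{-2})(1+c^{-1/2})^2+o_{\mathbb P}(1)$.

For the parallel part, Taylor's formula on $\mathcal E$ gives
$$
\mathbf e^\top\vartheta(B_i)-\frac1s=\frac1{sd}\sum_j\Big(B_{ij}-1-\frac{B_{ij}^2-s^2}{2s^2}\Big)+\chi_i,\qquad\|\chi_i\|_2=O(1/d).
$$
By Chebyshev's inequality, the sum of the squares of these terms converges in probability to $(1-s^{-2})\xi/c$.

Put $t^2=\min(c,1/c)=\lim N/M$. By (B.2),
$$
\max_{p\le q_n}x_p\le(1+t)^2+\frac{\xi}{\max(1,c)}+o_{\mathbb P}(1).
$$
By assumption, the constant on the right is strictly smaller than $x^*=1+2t+4t^2/3$. We have $\log x^*>2t-2t^2/3$, because the difference vanishes at $t=0$ and has derivative $16t^3/(9x^*)$. Equivalently, $x^*-1-\log x^*<2t^2$. By (B.1) with $C_n=2$, w.h.p. all $\Delta_p$ with $p\le q_n$ are positive, so $\widehat p^{\,F}=0=p^*$. ∎
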